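# An e/(e−1) Lower Bound for Orienteering with a Fixed Number of Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orienteering with time windows asks for an $s$-$t$ walk that serves as many customers as possible, where a customer counts only if it is reached during its window. When the number of distinct windows is fixed, Chekuri, Korula and Pál obtain a ratio of $3+\epsilon$ in undirected graphs. To our knowledge, the only lower bound for this case is the APX-hardness that it inherits from orienteering. We prove the following.

- For every $\epsilon>0$ there is a constant $w$ such that the problem with $w$ distinct windows is NP-hard to approximate within $e/(e-1)-\epsilon$, in undirected graphs with unit edge lengths. More generally, when all customers can be served, it is NP-hard to serve more than a $1-e^{-\sigma}+\epsilon$ fraction of them with a vehicle that is $\sigma$ times as fast.
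- For polynomially bounded integer data, the bound is tight in two settings. In layered directed graphs, $e/(e-1)$ is the threshold for ratios achievable for every fixed $w$. In all undirected graphs, $1-e^{-\sigma}$ is the best possible trade-off at integers $\sigma$ when the algorithm may output one tree per time period in place of a walk.

## 1 Introduction

The input to *orienteering with time windows* is a graph $G$ with integer edge lengths, vertices $s$ and $t$, an integer budget $B$, and $n$ customers. Each customer sits at a vertex and has one window, a closed time interval with integer endpoints. A feasible walk leaves $s$ at time $0$, moves at unit speed or waits, and is at $t$ by time $B$. It *serves* the customers whose vertices it visits during their windows. We write OPT for the largest number of customers that a feasible walk can serve. Orienteering is the case in which every window is $[0,B]$.

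A delivery service often lets its customers choose from a fixed menu of windows. The number $w$ of distinct windows then stays bounded as the instance grows. Chekuri and Kumar [6] showed that this case has an approximation ratio independent of $w$, in time polynomial for each fixed $w$. Chekuri, Korula and Pál [5] lowered the ratio from $4$ to $3+\epsilon$ using their $(2+\epsilon)$-approximation for orienteering. We ask how much lower it can go. Orienteering is APX-hard [2], but the known constant is very close to $1$. This leaves open the possibility that a fixed menu of windows adds no difficulty at all.

Two definitions are needed for our answer. A *period* is a maximal run of consecutive integer times in $[0,B]$ at which the same windows are open; there are at most $2w+1$ periods. A *tree schedule* assigns a tree of $G$, possibly empty, to each period. Its length is the total length of its trees. It serves a customer whose vertex lies on the tree of a period within the customer's window. Tree schedules are a relaxation of walks, and the undirected algorithm of [5] also builds trees before it builds walks.

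A directed instance is *layered* if $s=t$, all arcs have length $1$, and the vertices are partitioned into $V_0=\{s\},V_1,\dots,V_{\lambda-1}$ so that every arc goes from some $V_i$ to $V_{(i+1)\bmod\lambda}$.

**Theorem 1.1** *For every $\epsilon\in(0,1/2)$ there are an integer $w\le\exp(\exp(\epsilon^{-O(1)}))$ and a deterministic polynomial-time reduction from SAT to undirected instances with the following properties. The edges have unit length, $s=t$, $B$ is polynomially bounded, and there are at most $w$ distinct windows, any two of them disjoint or nested. Moreover:*

1. *If the formula is satisfiable, a feasible walk serves all $n$ customers.*
2. *Otherwise, for every $\sigma>0$, every tree schedule of length at most $\sigma B$ serves at most $(1-e^{-\sigma}+\epsilon)n$ customers. The same bound holds for every walk of length at most $\sigma B$, whatever its speed.*

*The statements about walks also hold for layered directed instances.*

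**Theorem 1.2** *Fix $w$, $\epsilon>0$ and an integer $\sigma\ge1$. For instances with at most $w$ distinct windows and polynomially bounded integer data, the following can be found in polynomial time.*

1. *In undirected graphs: a tree schedule of length at most $(1+\epsilon)\sigma B$, and a walk of speed $2(1+\epsilon)\sigma$, each serving at least $(1-e^{-\sigma}-\epsilon)\mathrm{OPT}$ customers.*
2. *In layered directed instances: a feasible walk serving at least $(1-1/e-\epsilon)\mathrm{OPT}$ customers.*

Theorem 1.1 is our contribution. Theorem 1.2 combines known techniques, and we include it to show where the lower bound is exact. We do not determine the best ratio for feasible walks in general graphs.

**Overview of the Reduction and Other Results:** We start from maximum coverage. It is natural to represent each set by a round trip through its elements, but a walk can then change from one trip to another at any common element. In a layered graph without windows, this freedom turns the problem into a minimum-cost flow. Private rewards with narrow windows could keep the walk on one trip. Such rewards are easy to collect, however, and so they dilute the gap.

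We instead place $K$ levels of coverage instances on the same trips, all with the same total reward. Higher levels have sparser and heavier vertices, and narrower windows. After changing trips at level $j$, a walk finds the nearby customers of all higher levels closed. Each level thus serves as the private reward for the levels below it, while being hard to collect itself. A telescoping sum shows that changing trips gains an amount independent of $K$, which is negligible for large $K$. The trips are joined by permutations that depend only on a coloring with a constant number of colors, so a constant number of windows suffices.

Unless P = NP, Theorem 1.1 has the following consequences for polynomial-time algorithms.

- The ratio $3+\epsilon$ of [5] cannot be replaced, for all fixed $w$, by a constant below $e/(e-1)\approx1.582$. This holds however the running time depends on $w$.
- With one window, length $2B$ suffices to serve $(1-\delta)\mathrm{OPT}$ customers in undirected graphs, and $\delta$ affects only the running time [5]. This bi-criteria guarantee does not extend to all fixed $w$: for each $\sigma<\ln(1/\delta)$, length $\sigma B$ is insufficient for some $w$. Theorem 1.2 matches the order $\log(1/\delta)$.
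- Serving every customer, on instances where this is feasible, requires speed $\Omega(\log\log\log w)$. To see this, take $\epsilon=e^{-\sigma}/2$.

**Related Work:** For an unrestricted number of windows, Bansal *et al.* [1] gave an $O(\log^2 n)$ approximation. Zhao and Xiao [15] recently obtained the ratio $O(\sqrt{\log n/\log\log n})$ and proved it optimal unless NP has subexponential-time algorithms. Their hard instances also use nested windows, but by [6] no super-constant lower bound can hold with boundedly many windows. Garg, Khanna and Kumar [13] earlier proved super-constant hardness when each customer has many windows. Frederickson and Wittman [12] introduced the problem of minimizing the speed needed to serve everyone.

Our set systems are a variant of Feige's [9], and the form of soundness that we need appears in Feige, Lovász and Tetali [10]. Stacking covering instances at many scales is reminiscent of the lower bound for priority Steiner tree by Chuzhoy *et al.* [7]. Removing short cycles at random while preserving unsatisfiability is a classical idea; see Feder and Vardi [8]. The algorithm of Section 4 uses the framework of [6] with a discrete form of the continuous greedy algorithm [3]. It is closely related to the algorithms for separable assignment in [3, 11].

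## 2 Preliminaries and Notation

We allow several customers at a vertex, and vertices with no customer. In [5], every vertex is one customer. To pass to that formulation, take the shortest-path metric on the customers and $s$, and give $s$ the widest window. In our instances this changes the objective by one, which is absorbed in $\epsilon$. We also allow parallel edges, since merging them changes nothing. The length of a tree $H$ is $\ell(H)$.

**Proposition 2.1** *For every walk of any speed, there is a tree schedule of no greater length that serves all the customers served by the walk.*

**Proof:** Assign a visit at time $\theta$ to the period containing $\lfloor\theta\rfloor$. A window that contains $\theta$ contains this period. The visits assigned to one period are consecutive, so we may take a spanning tree of the corresponding part of the walk. $\square$

Since $xe^{-x}\le1$, we have
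$$e^{-x(1+\eta)}\ge e^{-x}-\eta\qquad\text{for all }x,\eta\ge0.\tag{1}$$

**From label cover to maximum coverage:** A *label cover* instance is a bipartite graph with a map $\phi_{ab}:\Sigma\to\Sigma'$ on each edge $ab$. A labeling gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies $ab$ if $\phi_{ab}$ takes the label of $a$ to the label of $b$.

**Theorem 2.2 ([9, 14])** *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish label cover instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can be. The graph is simple and biregular. Its degrees and the sizes of $\Sigma,\Sigma'$ depend only on $\delta$ and are at most $\delta^{-O(1)}$.*

The next lemma is essentially known [9, 10]. We prove it in order to track its parameters.

**Lemma 2.3** *For every $\epsilon\in(0,1/2]$ there are integers $\Delta\le\epsilon^{-O(1)}$ and $M\le\exp(\epsilon^{-O(1)})$, and a polynomial-time reduction from SAT to set systems $(U,\mathcal F)$, as follows. Each set has $M$ elements, each element is in at most $\Delta$ sets, and $|U|=Mh$ for an integer $h$.*

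1. *If the formula is satisfiable, some $h$ sets partition $U$.*
2. *Otherwise, every $y\in[0,1]^{\mathcal F}$ with $\sum_S y_S=xh$ satisfies*
$$\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{S\ni u}(1-y_S)\Big)\le1-e^{-x}+\epsilon .$$

**Proof:** Let $m=\lceil3/\epsilon\rceil$ and apply Theorem 2.2 with $\delta=m^{-7}$. Let $h$ be the number of left vertices, and let $d,d'$ be the left and right degrees.

An element is a tuple $(b,a_1,\dots,a_m,z)$. Here $b$ is a right vertex, the $a_i$ are neighbors of $b$ with repetition allowed, and $z$ is a map from $\Sigma'$ to $\{1,\dots,m\}$. There is a set $S_{a,\alpha}$ for each left vertex $a$ and label $\alpha$. It contains the element if $a$ is adjacent to $b$ and $a_{z(\phi_{ab}(\alpha))}=a$.

Each set has $M=d(d')^{m-1}m^{|\Sigma'|}$ elements, $|U|=Mh$, and each element is in at most $\Delta=m|\Sigma|$ sets. Suppose a labeling satisfies all edges, and choose the $h$ corresponding sets. If $b$ has label $\beta$, the element above lies in the chosen set of $a_{z(\beta)}$ and in no other. This proves the first part.

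For the second part, first consider a family of $xh$ sets. Let $\Lambda(a)$ be the set of labels $\alpha$ with $S_{a,\alpha}$ in the family. For a uniformly random element, put $P_i=\phi_{a_ib}(\Lambda(a_i))$ and $T=\sum_i|\Lambda(a_i)|$. By biregularity, $\mathbb E[T]=mx$. The element is uncovered exactly when $z(\beta)\ne i$ for all $i$ and all $\beta\in P_i$. If the $P_i$ are pairwise disjoint, this has probability at least $(1-1/m)^T$ over $z$.

Let $\eta$ be the probability that $P_1\cap P_2\ne\emptyset$ and $|\Lambda(a_1)|,|\Lambda(a_2)|\le m^2$. Label each $a$ at random from $\Lambda(a)$. Label each $b$ by choosing a random neighbor and projecting an independent random label from that neighbor's list. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\eta/m^4$, so $\eta\le m^{-3}$.

Hence the probability that $T\le m^2$ and some two $P_i$ meet is at most $1/(2m)$. When $T>m^2$ we have $(1-1/m)^T\le e^{-m}\le1/(2m)$. By Jensen's inequality and (1), the uncovered fraction is therefore at least
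$$\mathbb E\big[(1-1/m)^T\big]-\frac1m\ \ge\ e^{-x(1+1/(m-1))}-\frac1m\ \ge\ e^{-x}-\frac3m .$$

For fractional $y$, include each set $S$ independently with probability $y_S$. Apply the bound just proved to the resulting family, and use the concavity of $1-e^{-x}$. $\square$

## 3 An $e/(e-1)$ Lower Bound for a Fixed Number of Windows

Assume that $1/\epsilon\ge2$ is an integer. We prove Theorem 1.1 with error $17\epsilon$, which suffices after rescaling.

Take $(U,\mathcal F)$ from Lemma 2.3 and let $C=M\Delta$. Greedily color the elements with $\{0,\dots,C-1\}$ so that elements of a common set have different colors. Color the sets with the same palette so that intersecting sets have different colors. We write $\chi$ for both colorings. Define the constants
$$D=\frac{4\Delta^2}{\epsilon^2},\qquad Q=CD+1,\qquad K=\frac{\Delta}{\epsilon^2},\qquad g=Q^K,\qquad N=\frac g\epsilon .$$

A *position* is an integer $p$ with $0\le p\le N$. Its *level* is the largest $j\le K$ such that $Q^j$ divides $p$. A position of level $j<K$ has the form $p=(aQ+q)Q^j$, where $0\le a<N/Q^{j+1}$ and $1\le q\le CD$. Its color is $\chi(p)=q\bmod C$. The positions with the same $j$ and $a$ form a *block* of level $j$. Every block has exactly $D$ positions of each color.

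### 3.1 Choosing the Permutations:

A *letter* is a pair $(p,c)$, where $p$ is a position of level less than $K$ and $c$ is a color. Its level is that of $p$. Let $\Gamma$ be the set of letters, and put
$$L=24g^2(2|\Gamma|+1)^{2g}\Delta/\epsilon,\qquad \Omega=\{1,\dots,L\}^K .$$
We call the members of $\Omega$ *indices*. A *$j$-cell* consists of all indices with given first $j$ coordinates. Thus $\Omega$ is the only $0$-cell, and for $j<K$ each $j$-cell splits into $L$ cells of the next order.

Each letter $x$ of level $j$ will receive a permutation $\pi_x$ of $\Omega$ that maps every $j$-cell to itself. A *word* is a sequence of letters and formal inverses of letters. It acts on an index by applying the corresponding permutations in order. It is *reduced* if no symbol is immediately followed by its inverse.

Call an index $\omega$ *good* if the following holds for every $j$: whenever a reduced word of length at most $2g$ takes $\omega$ into the $j$-cell of $\omega$, all its symbols have level at least $j$.

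**Lemma 3.1** *The permutations can be chosen so that:*

1. *At most an $\epsilon/\Delta$ fraction of the indices are not good.*
2. *Let $P$ be the $D$ positions of one color in a block of level $j$, and let $Z$ be a $j$-cell. For any $r\le\Delta$ distinct colors $c_1,\dots,c_r$ and any $A_1,\dots,A_r\subseteq Z$,*
$$\sum_{p\in P}\Big|\bigcup_{i=1}^r\pi_{p,c_i}(A_i)\Big|\le D|Z|\Big(1-\prod_{i=1}^r\Big(1-\frac{|A_i|}{|Z|}\Big)+\epsilon\Big).$$

**Proof:** For each letter of level $j$ and each $j$-cell, choose a uniformly random permutation of the cell, all independently.

For the first property, fix a reduced word of length at most $2g$ and an index $\omega^0$. Follow its trajectory $\omega^0,\omega^1,\dots$, revealing values of the permutations as they are needed. Call a step with a symbol of level $i$ *fresh* if it lands in an $(i+1)$-cell that contains no earlier point of the trajectory.

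Suppose that all steps so far were fresh, so that the points visited are distinct. Only the preceding step has revealed anything about the current point. Since the word is reduced, the value needed for the next step is still unrevealed. If the next symbol has level $i$, this value is uniform over at least $|Z|-2g\ge|Z|/2$ points of the current $i$-cell $Z$. At most $2g|Z|/L$ of these lie in an $(i+1)$-cell already visited. So the step fails to be fresh with probability at most $4g/L$, and all steps are fresh with probability at least $1-8g^2/L$.

Suppose that all steps are fresh and that some symbol has level less than $j$. The last such symbol lands outside the $j$-cell of $\omega^0$. Later symbols preserve $j$-cells, so the trajectory ends outside that cell.

There are at most $(2|\Gamma|+1)^{2g}$ words to consider. The expected fraction of indices that are not good is thus at most $\epsilon/(3\Delta)$. By Markov's inequality, the first property fails with probability at most $1/3$.

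For the second property, fix $P$, $Z$, the colors and the subsets. The expectation of the left side equals the right side without the term $\epsilon$. Reveal the $rD|Z|$ relevant values one at a time. Composing one permutation with a transposition changes the left side by at most $1$, so the resulting martingale has differences at most $1$. By Azuma's inequality, the failure probability is at most
$$\exp\Big(-\frac{(\epsilon D|Z|)^2}{2\Delta D|Z|}\Big)=e^{-2\Delta|Z|}.$$
A union bound over the at most $2^{\Delta|Z|}$ choices of subsets gives at most $e^{-|Z|}\le e^{-L}$. There are at most $|\Gamma|\,L^K(C+1)^\Delta\le L^{K+1}$ choices of $P$, $Z$ and the colors. Since $K+1\le g\le\sqrt L/4$ and $\ln L\le\sqrt L$, the second property fails with probability at most $e^{-3L/4}<1/3$. $\square$

The lemma does not depend on the formula. For fixed $\epsilon$, exhaustive search finds the permutations in constant time.

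### 3.2 Structure of the Graph:

Create a *shared vertex* $(p,u,\omega)$ for every position $p$ of level less than $K$, every element $u$ with $\chi(u)=\chi(p)$, and every index $\omega$. Its level is that of $p$, and its index is $\omega$.

For every $S\in\mathcal F$ and $\omega\in\Omega$, create a *trip* $(S,\omega)$ with index $\omega$. This is a cycle through $s$ with $\lambda=N+2g$ unit-length edges of its own. Number its vertices from $-g$ to $N+g$, where both ends are $s$. If $p$ is a position of level less than $K$ and $S$ has an element $u$ of color $\chi(p)$, then vertex number $p$ of the trip is
$$\big(p,\ u,\ \pi_{p,\chi(S)}(\omega)\big).$$
There is at most one such $u$. All remaining vertices of the trip, other than $s$, are private to it. These trips define $G$, and directing every trip forward gives a layered graph.

Let $t=s$, $\tau=h\lambda$ and $B=|\Omega|\tau$. Rank the indices lexicographically, starting from $0$. A cell occupies consecutive ranks $i,\dots,i'$, and we define its window to be $[i\tau,(i'+1)\tau-1]$. At each shared vertex of level $j$, place $Q^j$ customers. Their window is that of the $j$-cell containing the vertex's index.

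Any two windows are disjoint or nested. The number of distinct windows is at most $L^K\le\exp(\exp(\epsilon^{-O(1)}))$.

Level $j$ has $N/Q^{j+1}$ blocks, each with $D|U||\Omega|$ shared vertices. Hence every level has the same number $ND|U||\Omega|/Q$ of customers. Using $|U|=Mh$, $Q\le2M\Delta D$ and $\lambda\le2N$, we get
$$n\ \ge\ \frac{KNh|\Omega|}{2\Delta}\ \ge\ \frac{B}{4\epsilon^2}.\tag{2}$$

**Proposition 3.2** *If the formula is satisfiable, a feasible walk that follows trips in the forward direction serves every customer.*

**Proof:** Take $h$ sets that partition $U$. If $\omega$ has rank $i$, spend the interval $[i\tau,(i+1)\tau]$ on the trips $(S,\omega)$ for these $h$ sets.

Consider a shared vertex $(p,u,\omega')$ of level $j$, and let $S$ be the chosen set containing $u$. The vertex lies on the trip $(S,\omega)$ with $\omega=\pi_{p,\chi(S)}^{-1}(\omega')$. It is visited at an integer time in $[i\tau,(i+1)\tau-1]$, where $i$ is the rank of $\omega$. Since $\omega$ is in the $j$-cell of $\omega'$, this time is within the window. $\square$

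For $0\le j\le K$, a *$j$-segment* is the part of a trip between two consecutive multiples of $Q^j$ in $[0,N]$. Distinct $j$-segments are edge-disjoint, and a $(j+1)$-segment consists of $Q$ consecutive $j$-segments.

A shared vertex is *safe* if every trip through it has a good index. For fixed $p$ and $u$, each of the at most $\Delta$ sets containing $u$ makes at most $\epsilon|\Omega|/\Delta$ of the vertices $(p,u,\omega)$ unsafe. So at most $\epsilon n$ customers sit at unsafe vertices.

**Lemma 3.3** *Let $v,v'$ be distinct safe vertices of level $j$ whose indices lie in the same $j$-cell $Z$. Every simple path from $v$ to $v'$ of length less than $g$ is a concatenation of $j$-segments of trips with index in $Z$.*

**Proof:** The path is too short to reach $s$. Split it into maximal runs along single trips $(S_0,\omega_0),\dots,(S_r,\omega_r)$, where $r<g$. The $i$th change of trip occurs at a shared vertex; let $p_i$ be its position. Put
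$$x_i=(p_i,\chi(S_{i-1})),\qquad y_i=(p_i,\chi(S_i)).$$
Then $\omega_i=\pi_{y_i}^{-1}(\pi_{x_i}(\omega_{i-1}))$.

Two trips of the same set have no shared vertex in common, because the maps $\pi_x$ are injective. So $S_{i-1}$ and $S_i$ are distinct intersecting sets, which gives $x_i\ne y_i$. The two ends of a run have different positions, which gives $y_i\ne x_{i+1}$. Hence $x_1y_1^{-1}\cdots x_ry_r^{-1}$ is a reduced word of length less than $2g$ that takes $\omega_0$ to $\omega_r$.

Permutations of level $j$ preserve $Z$, so both $\omega_0$ and $\omega_r$ are in $Z$. The index $\omega_0$ is good because $v$ is safe. Therefore every $p_i$ has level at least $j$. It follows that every $\omega_i$ is in $Z$, and that every run starts and ends at a multiple of $Q^j$. $\square$

### 3.3 From Trees to Set Families:

Fix a tree schedule of length at most $\sigma B$. No window is open at time $B$, and the other periods correspond to the $(K-1)$-cells. So we need to consider at most $|\Omega|$ trees. For each such tree $H$, pick an index $\omega_H$ in the cell of its period. Then $H$ serves a shared vertex of level $j$ exactly when the vertex is on $H$ and has its index in the $j$-cell of $\omega_H$.

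Call a shared vertex of level $j$ *loose for $H$* if it is safe, is served by $H$, and lies on no $(j+1)$-segment contained in $H$. Loose vertices account for what can be gained by changing trips. The next lemma bounds this gain over all $K$ levels together.

**Lemma 3.4** *At most $2\ell(H)+g$ customers sit at vertices that are loose for $H$.*

**Proof:** For $0\le j\le K$, let $E_j$ be the set of $j$-segments that are contained in $H$ and belong to trips with index in the $j$-cell of $\omega_H$. Every member of $E_{j+1}$ splits into $Q$ members of $E_j$. So exactly $|E_j|-Q|E_{j+1}|$ members of $E_j$ are not part of a member of $E_{j+1}$.

Fix $j<K$. Form a graph whose edges are the segments in $E_j$, and whose vertices are their endpoints together with the loose vertices of level $j$. In each component that contains a loose vertex of level $j$, choose one such vertex as the root and take a spanning tree.

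Every other loose vertex of level $j$ has its own parent segment. This segment is not part of a member of $E_{j+1}$, since the vertex is loose. There are thus at most $|E_j|-Q|E_{j+1}|$ such vertices.

Any two roots are at distance at least $g$ in $H$, since otherwise Lemma 3.3 would put them in the same component. A closed walk of length $2\ell(H)$ visits all of $H$, so there are at most $1+2\ell(H)/g$ roots.

Now multiply by $Q^j$ and sum over $j$. Since $\sum_{j<K}Q^j\le g/2$, the number of customers in question is at most
$$\sum_{j<K}\big(Q^j|E_j|-Q^{j+1}|E_{j+1}|\big)+\frac g2\Big(1+\frac{2\ell(H)}g\Big)\ \le\ |E_0|+\ell(H)+\frac g2 .$$
Finally, $|E_0|\le\ell(H)$. $\square$

**Lemma 3.5** *Suppose the formula is unsatisfiable, and let $j<K$. Let $\mathcal E$ be the set of all $(j+1)$-segments contained in some tree of the schedule. At most a $1-e^{-\sigma}+4\epsilon$ fraction of the shared vertices of level $j$ lie on members of $\mathcal E$.*

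**Proof:** Group the shared vertices of level $j$ by their block and by the $j$-cell $Z$ of their index. All groups have the same size $D|U||Z|$.

Fix a group. Each trip has exactly one $(j+1)$-segment spanning the group's block. For $S\in\mathcal F$, let $A_S$ be the set of $\omega\in Z$ for which this segment of $(S,\omega)$ belongs to $\mathcal E$. Put $y_S=|A_S|/|Z|$ and $x=\sum_Sy_S/h$.

A vertex $(p,u,\omega)$ of the group lies on a member of $\mathcal E$ exactly when
$$\omega\in\bigcup_{S\ni u}\pi_{p,\chi(S)}(A_S).$$
The sets containing $u$ have distinct colors, so the second part of Lemma 3.1 applies for each $u$. Together with Lemma 2.3, it shows that the fraction of the group lying on members of $\mathcal E$ is at most
$$\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{S\ni u}(1-y_S)\Big)+\epsilon\ \le\ 1-e^{-x}+2\epsilon .$$

The members of $\mathcal E$ are edge-disjoint, so $Q^{j+1}|\mathcal E|\le\sigma B$. The average of $x$ over all groups is therefore
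$$\frac{Q^{j+1}|\mathcal E|}{Nh|\Omega|}\ \le\ \frac{\sigma\lambda}{N}\ =\ \sigma(1+2\epsilon).$$
The lemma follows from the concavity of $1-e^{-x}$ and from (1). $\square$

**Proof of Theorem 1.1.** For fixed $\epsilon$, the construction is deterministic and takes polynomial time, and $B=O(h)$. Proposition 3.2 gives the first part.

For the second part we may assume $\sigma\le1/\epsilon$, since otherwise $e^{-\sigma}<\epsilon$ and the bound is trivial. Every customer served by the schedule falls into at least one of three classes.

- Its vertex is unsafe. There are at most $\epsilon n$ such customers.
- Its vertex is loose for some tree. By Lemma 3.4 and (2), there are at most $2\sigma B+|\Omega|g\le3B/\epsilon\le12\epsilon n$ such customers.
- Its vertex has level $j$ and lies on a $(j+1)$-segment contained in some tree. By Lemma 3.5, applied to each level, there are at most $(1-e^{-\sigma}+4\epsilon)n$ such customers.

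The total is at most $(1-e^{-\sigma}+17\epsilon)n$, and Proposition 2.1 extends this bound to walks.

Finally, direct all trips forward. The walk of Proposition 3.2 remains feasible, and every directed walk is also an undirected walk. This proves the statement for layered instances. $\square$

## 4 Matching Upper Bounds

The following lemma is a discrete form of the continuous greedy algorithm [3].

**Lemma 4.1** *Let $O_1,\dots,O_m$ be unknown sets of customers with union $O$. Suppose that, given non-negative prizes on the customers, oracle $i$ returns a set whose prize is at least $\beta$ times that of $O_i$. For fixed integers $m$, $\sigma$ and $R\ge2$, we can select in polynomial time $\sigma$ answers from each oracle so that together they contain at least $(1-(1+\beta/R)^{-\sigma R})|O|$ customers.*

**Proof:** Run $\sigma R$ rounds, calling the oracles in turn in each round. A customer that has appeared in $c$ answers so far has prize $(1-1/R)^c$. Let $\Phi$ be $n$ minus the total prize. Each call raises $\Phi$ by $1/R$ times the prize of its answer.

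Suppose a round takes $\Phi$ to $\Phi'$. Prizes only fall, and at the end of the round the prize of $O$ is at least $|O|-\Phi'$. Hence $\Phi'-\Phi\ge(\beta/R)(|O|-\Phi')$. After the last round, $\Phi\ge(1-(1+\beta/R)^{-\sigma R})|O|$.

Split the answers of each oracle into $\sigma$ batches of size $R$, and select one answer at random from each batch. A customer lying in $c$ answers of a batch is missed by that selection with probability $1-c/R\le(1-1/R)^c$. So the expected size of the union is at least $\Phi$. We try all $R^{\sigma m}$ selections. $\square$

In undirected graphs, the oracle comes from the same result on which [5] is built.

**Theorem 4.2 ([4], as used in [5])** *Fix $\eta>0$. Given an undirected graph, two vertices and a target $k$, one can find in polynomial time a tree that contains both vertices and spans $k$ vertices. Its length is at most $1+\eta$ times that of a shortest walk between the two vertices that visits $k$ vertices.*

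**Proof of Theorem 1.2.** Rounding all visit times down shows that some optimal walk uses only integer times. For each period $i$ in which this walk makes a visit, guess its first and last visits, say to $s_i$ at time $a_i$ and to $t_i$ at time $b_i$. There are polynomially many guesses. We keep those for which shortest paths can link $s$, the successive periods and $t$ on time.

Let $O_i$ be the set of customers that the optimal walk serves in period $i$. Oracle $i$ considers only the customers whose windows contain that period. It must compete with every $s_i$-$t_i$ walk of length at most $b_i-a_i$. In both cases we obtain $\beta=1-\eta$ for any fixed $\eta>0$. Lemma 4.1, with $\eta\le\epsilon$ small and $R$ large, then gives the stated number of customers.

*Undirected graphs.* Discard the customers that no such walk can reach. The largest remaining prize $\mu$ is then at most the prize of the best walk. Round the prizes down to multiples of $\eta\mu/(n+2)$, and replace each customer by the corresponding number of co-located vertices. Apply Theorem 4.2, for every $k$, to the metric on these vertices together with $s_i$ and $t_i$. The best resulting tree of length at most $(1+\eta)(b_i-a_i)$ has at least $1-\eta$ times the prize of the best walk.

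The $\sigma$ trees selected for period $i$ all contain $s_i$ and $t_i$. A spanning tree of their union has length at most $(1+\eta)\sigma(b_i-a_i)$, and these spanning trees form the required schedule. By doubling edges, we can traverse each of them from $s_i$ to $t_i$ during $[a_i,b_i]$ at speed $2(1+\eta)\sigma$.

*Layered instances.* Take $\sigma=1$, and delete the vertices that lie on no cycle through $s$. The graph $G-s$ is acyclic, so the best walk avoiding $s$ can be found by dynamic programming. Any other walk consists of a path from $s_i$ to $s$, some number $r$ of cycles through $s$, and a path from $s$ to $t_i$. Its length is determined by $r$, and we try every $r$ that fits in the available time.

If $r\le2/\eta$, we find the best such walk by dynamic programming over the layers. A state records the vertices that the $r+2$ pieces use in the current layer.

If $r>2/\eta$, extend the two end paths of the best walk to cycles through $s$. Some $r$ of the resulting $r+2$ cycles collect at least a fraction $r/(r+2)\ge1-\eta$ of its prize. The best $r$ cycles can be found as a minimum-cost flow of value $r$: split $s$ into a source and a sink, and let only the first unit of flow through a vertex earn its prize. Adding any path from $s_i$ to $s$ and any path from $s$ to $t_i$ completes the walk. $\square$

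## 5 Open Problems

- Can feasible walks achieve the ratio $e/(e-1)+\epsilon$ in all undirected graphs, for every fixed $w$? This would require the same ratio for orienteering itself. By Theorem 1.2, a stronger lower bound with polynomially bounded data must fail for tree schedules of length $(1+\epsilon)B$.
- What is the threshold for a fixed number of *deadlines*? Our construction relies on release times to close the higher levels after a change of trip.
- How quickly does the hardness approach $e/(e-1)$ as $w$ grows? Our bound on $w$ is doubly exponential in a power of $1/\epsilon$, and it says nothing about small values such as $w=2$ or $w=3$.

## References

[1] N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *Proc. of ACM STOC*, 2004.

[2] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. on Computing*, 37(2), 2007.

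[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. on Computing*, 40(6), 2011.

[4] K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar. Paths, trees, and minimum latency tours. *Proc. of IEEE FOCS*, 2003.

[5] C. Chekuri, N. Korula, and M. Pál. Improved algorithms for orienteering and related problems. *Proc. of ACM-SIAM SODA*, 2008. Journal version in *ACM Trans. on Algorithms*, 8(3), 2012.

[6] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. *Proc. of APPROX-RANDOM*, 2004.

[7] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. *ACM Trans. on Algorithms*, 4(2), 2008.

[8] T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. on Computing*, 28(1), 1998.

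[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. of the ACM*, 45(4), 1998.

[10] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[11] L. Fleischer, M. Goemans, V. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3), 2011.

[12] G. Frederickson and B. Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. arXiv:0905.4444, 2009.

[13] N. Garg, S. Khanna, and A. Kumar. Hardness of approximation for orienteering with multiple time windows. *Proc. of ACM-SIAM SODA*, 2021.

[14] R. Raz. A parallel repetition theorem. *SIAM J. on Computing*, 27(3), 1998.

[15] J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
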